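\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Att}{\mathrm{A}}
\newcommand{\Rep}{\mathrm{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{A short proof of the large data limits for tSNE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Murray and Pickarski showed that minimizers of the averaged tSNE energy have no limit as the bandwidth $h_n$ vanishes, and that the sample energy has a continuum limit once its attractive part is divided by $h_n^2$. This note derives both theorems from one elementary fact: a row-normalized Gaussian affinity matrix has bounded column sums, wherever the data points lie. The argument needs no uniform kernel density estimate and no analysis of the boundary. It gives almost sure consistency for Lipschitz maps and measurable densities, and it weakens the condition $nh_n^d/\log n\to\infty$ to $nh_n^d\to\infty$.
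\end{abstract}

\section{Introduction}
High-dimensional data sets are often explored through pictures in two or three dimensions, and t-distributed Stochastic Neighbor Embedding (tSNE) \cite{vdMH} is a standard way of producing them. The algorithm places the points by minimizing an energy in which neighbors attract and all pairs repel. Murray and Pickarski \cite{MP} studied this energy when the sample grows and the neighborhoods shrink. Their two main results say that the repulsion then overwhelms the attraction, and that a suitably amplified attraction converges to a weighted Dirichlet energy.

The attraction is an average of $n$ random quotients, and the consistency proof in \cite{MP} controls every numerator and denominator simultaneously. The purpose of this note is to show that this can be avoided. The normalization itself limits the influence of any single data point. The energy therefore concentrates around its mean, and the mean can be computed at one typical point. The same observation reduces the non-convergence of minimizers to a comparison with a linear map.

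\section{Setup and Main Results}
\subsection{Problem Setup}
Let $\Omega\subset\R^d$ be a bounded Borel set, for example any compact set. Let $\mu(dx)=\rho(x)\,dx$ be a probability measure whose Borel density satisfies $1/\rho^*\le\rho\le\rho^*$ on $\Omega$ and vanishes elsewhere. We draw $X_1,X_2,\dots$ independently from $\mu$ and write $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$.

Given a scale $h>0$ and a profile $\sigma:\Omega\to(0,\infty)$, the Gaussian affinity and its normalization with respect to a probability measure $\nu$ on $\Omega$ are
\[
w(x,y):=\exp\Big(-\frac{|x-y|^2}{2h^2\sigma^2(x)}\Big),\qquad
W_\nu(x,y):=\frac{w(x,y)}{\int w(x,y')\,\nu(dy')}.
\]
For a sample of size $n$ we use a deterministic scale $h=h_n$ and put
\[
W_{ij}:=\frac{w(X_i,X_j)}{\sum_{k=1}^n w(X_i,X_k)}=\frac1nW_{\mu_n}(X_i,X_j).
\]

\subsection{tSNE as Attraction-Repulsion}
For a Borel map $T$ with values in $\R^m$, define
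\begin{align*}
\Att_h[T;\nu]&:=\iint W_\nu(x,y)\log\big(1+|T(x)-T(y)|^2\big)\,\nu(dx)\nu(dy),\\
\Rep[T;\nu]&:=\log\iint\frac{\nu(dx)\nu(dy)}{1+|T(x)-T(y)|^2}.
\end{align*}
The sample energies and the averaged energies of \cite{MP} are, respectively,
\[
\Att_n[T]=\Att_{h_n}[T;\mu_n],\quad \Rep_n[T]=\Rep[T;\mu_n],
\qquad
\tilde\Att_h[T]=\Att_h[T;\mu],\quad \tilde\Rep[T]=\Rep[T;\mu].
\]
Up to an additive term free of $T$, the sum $\Att_n+\Rep_n$ is the Kullback--Leibler objective of tSNE with the terms $i=j$ retained. This is the convention of \cite{MP}; the appendix explains how to drop those terms.

\subsection{Perplexity and Bandwidth}
In practice the bandwidth at each data point is tuned to reach a prescribed perplexity. The main theorems of \cite{MP} are stated for the explicit profile that corresponds asymptotically to perplexity $\kappa nh_n^d$, where $\kappa>0$, namely
\begin{equation}\label{eq:sigma}
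\sigma(x)=\frac1{\sqrt{2\pi e}}\Big(\frac{\kappa}{\rho(x)}\Big)^{1/d}.
\end{equation}
We adopt \eqref{eq:sigma} as a definition. In particular $\sigma_-\le\sigma\le\sigma_+$ on $\Omega$ for some constants $\sigma_\pm\in(0,\infty)$.

\subsection{Main Results}
The first theorem concerns the energy without rescaling.

\begin{theorem}[Ill-posedness]\label{thm:ill}
Let $h_n\to0$.
\begin{enumerate}
\item[(i)] If $T_n$ minimizes $\tilde\Att_{h_n}+\tilde\Rep$, then no subsequence of $(T_n)$ converges pointwise to a finite limit on a set of positive $\mu$-measure.
\item[(ii)] If $T_n$ minimizes $\Att_n+\Rep_n$, then almost surely, for every $r>0$,
\[
n^{-2}\,\#\{(i,j):|T_n(X_i)-T_n(X_j)|\le r\}\to0.
\]
\end{enumerate}
\end{theorem}

Part (i) contains \cite[Theorem 2.3]{MP}, which excludes pointwise limits in $L^\infty(\Omega;\R^m)$. A stochastic counterpart was anticipated in that paper, and part (ii) provides one for the bandwidths \eqref{eq:sigma}.

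The second theorem concerns the rescaled energy and its limit,
\[
\widehat{\mathrm{KL}}_n(T):=\frac{\Att_n[T]}{h_n^2}+\Rep_n[T],\qquad
\KL(T):=\frac{\kappa^{2/d}}{2\pi e}\int_\Omega|DT|^2\rho^{1-2/d}\,dx+\tilde\Rep[T],
\]
where $|DT|^2=\sum_{\ell=1}^m|\nabla T_\ell|^2$. By \eqref{eq:sigma}, the first term of $\KL(T)$ equals $\int\sigma^2|DT|^2\,d\mu$.

\begin{theorem}[Consistency]\label{thm:main}
Let $h_n\to0$ and $nh_n^d\to\infty$. For every Lipschitz map $T:\R^d\to\R^m$,
\[
\widehat{\mathrm{KL}}_n(T)\to\KL(T)\qquad\text{almost surely.}
\]
\end{theorem}

This contains \cite[Theorem 2.4]{MP}, where $T$ is $C^2$ on a compact set and $nh_n^d/\log n\to\infty$. Indeed, such a map is the restriction of a $C^2$ map on a neighborhood, and multiplying by a cutoff makes it compactly supported and hence Lipschitz on $\R^d$. The quantitative refinement \cite[Proposition 4.5]{MP} is not needed for the theorem, but it also follows from our argument, as we show in the appendix.

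\section{Related Works}
Large data limits of tSNE were obtained by Auffinger and Fletcher \cite{AF} for perplexity proportional to $n$, in which case the limit remains nonlocal. The localized regime considered here is that of \cite{MP}. More recently, Calder, Huang, Murray and Pickarski \cite{CHMP} rescaled the map instead of the attraction, and arrived at a different, non-convex limit. Haridas and Murray \cite{HM} studied critical points, and they too write the sample and averaged energies as one functional of a measure. We know of no proofs of the two theorems above other than those in \cite{MP}.

The consistency proof there follows a pattern familiar from graph Laplacians; compare \cite{HAL}. It expands the expected numerator and denominator at each point, bounds the latter from below, and removes a tube around $\partial\Omega$. It then applies Bernstein's inequality three times and takes a union bound over the sample. The union bound is the source of the factor $\log n$, and the other steps call for regularity of $\Omega$, $\rho$ and $T$. None of these steps occurs in our proof of Theorem~\ref{thm:main}.

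The ill-posedness proof in \cite{MP} dilates the hypothetical limit of the minimizers. Since that map may be rough, the proof introduces an auxiliary function class and shows by Lusin's theorem that it contains $L^\infty$. We dilate a fixed linear map, which makes both unnecessary. The underlying reason, that a Lipschitz map has attraction of order $h^2$, is already pointed out in \cite{MP,CHMP}.

Our tools come from distribution-free regression. Lemma~\ref{lem:column} is a weighted, variable-bandwidth form of the covering lemma of Devroye and Wagner \cite{DW}, Spiegelman and Sacks \cite{SS}, and Devroye and Krzy\.zak \cite{DK}; conditions of this kind go back to Stone \cite{Stone}. Combining such a lemma with truncation and bounded differences is a classical route to strong consistency of kernel regression \cite{DK}, \cite[Chapter 23]{GKKW}. Working at Lebesgue points is also classical \cite{Devroye}. What we add is the application to the tSNE energy, where the lemma is used for the empirical measure itself. We prove everything that we need from this literature.

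\section{Proof of Main Results}
We use Lebesgue's differentiation theorem, the almost everywhere differentiability of Lipschitz maps, and McDiarmid's inequality \cite{McD}. The last states that if changing any one argument changes a measurable function $\Phi_n(X_1,\dots,X_n)$ by at most $c/n$, then
\begin{equation}\label{eq:mcd}
\Prob\big(|\Phi_n-\E\Phi_n|\ge t\big)\le2e^{-2nt^2/c^2},\qquad t>0.
\end{equation}
If $c$ does not depend on $n$, the Borel--Cantelli lemma then gives $\Phi_n-\E\Phi_n\to0$ almost surely.

This already settles the repulsion. The double average $\Phi_n=e^{\Rep_n[T]}$ satisfies the hypothesis with $c=2$, and its mean is within $1/n$ of $e^{\tilde\Rep[T]}>0$. Hence, for each fixed $T$,
\begin{equation}\label{eq:rep}
\Rep_n[T]\to\tilde\Rep[T]\qquad\text{almost surely.}
\end{equation}

\subsection{A Deterministic Bound on the Affinities}
Set $a:=1/(4\sigma_+^2)$, so that $w(x,y)\le e^{-2a|x-y|^2/h^2}$.

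\begin{lemma}[Column Sums]\label{lem:column}
There is a constant $K=K(d,\sigma_-,\sigma_+)$ such that, for every probability measure $\nu$ on $\Omega$, every $h>0$ and every $y\in\Omega$,
\[
\int W_\nu(x,y)\,e^{a|x-y|^2/h^2}\,\nu(dx)\le K.
\]
In particular, $\sum_{i}W_{ij}\le K$ for every $j$ and every configuration of the sample.
\end{lemma}

\begin{proof}
Tile $\R^d$ by the cubes $Q_k=y+h(k+[0,1)^d)$, $k\in\mathbb Z^d$. For $x\in Q_k\cap\Omega$ we have $|x-y|^2/h^2\ge|k|^2/2-d$, and all of $Q_k$ lies within distance $h\sqrt d$ of $x$. Thus
\[
w(x,y)\,e^{a|x-y|^2/h^2}\le e^{ad-a|k|^2/2},\qquad
\int w(x,y')\,\nu(dy')\ge e^{-d/(2\sigma_-^2)}\nu(Q_k).
\]
When the quotient is integrated over a cube of positive mass, the factor $\nu(Q_k)$ cancels. We may therefore take $K=e^{ad+d/(2\sigma_-^2)}\sum_ke^{-a|k|^2/2}$. The last assertion follows with $\nu=\mu_n$ and $y=X_j$.
\end{proof}

For a map $T$ with Lipschitz constant at most $L>0$, write $b:=a/L^2$ and
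\[
f(x,y):=h^{-2}\log\big(1+|T(x)-T(y)|^2\big)\le L^2|x-y|^2/h^2 .
\]
For $M\ge0$ we have $(f-M)_+\le b^{-1}e^{b(f-M)}\le b^{-1}e^{-bM}e^{a|x-y|^2/h^2}$, so the lemma gives
\begin{equation}\label{eq:tail}
\iint W_\nu\,(f-M)_+\,d\nu\,d\nu\le \frac Kb\,e^{-bM}.
\end{equation}
The case $M=0$ reads
\begin{equation}\label{eq:small}
\Att_h[T;\nu]\le KL^2h^2/a.
\end{equation}

\subsection{Non-existence of Limiting Minimizers}
\begin{proof}[Proof of Theorem~\ref{thm:ill}]
Let $P(x)=(x_1,0,\dots,0)\in\R^m$ and $\lambda\in\mathbb N$. Nonnegativity of the attraction, minimality of $T_n$ and \eqref{eq:small} give
\[
\tilde\Rep[T_n]\le\tilde\Att_{h_n}[\lambda P]+\tilde\Rep[\lambda P]\le K\lambda^2h_n^2/a+\tilde\Rep[\lambda P].
\]
Since $x_1\ne y_1$ for $\mu\otimes\mu$-almost every $(x,y)$, bounded convergence shows that $\tilde\Rep[\lambda P]\to-\infty$ as $\lambda\to\infty$. Letting $n\to\infty$ and then $\lambda\to\infty$, we obtain
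\[
e^{\tilde\Rep[T_n]}=\iint\frac{\mu(dx)\mu(dy)}{1+|T_n(x)-T_n(y)|^2}\to0 .
\]
If a subsequence had a finite pointwise limit on a set $B$ with $\mu(B)>0$, the integrand would have a positive limit on $B\times B$ along it. This contradicts Fatou's lemma and proves (i).

The same comparison for $\mu_n$, with \eqref{eq:rep} applied to the countably many maps $\lambda P$, shows that $e^{\Rep_n[T_n]}\to0$ almost surely. The proportion of pairs in (ii) is at most $(1+r^2)e^{\Rep_n[T_n]}$.
\end{proof}

\subsection{Consistency of the Rescaled Model}\label{sec:cons}
Below, $C$ denotes constants that may depend on $d,\Omega,\rho,\kappa$ and $T$, but not on $n,h,x$ or $M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rep}, only the attraction remains. We may assume that $h=h_n\le1$ and $nh^d\ge1$. Fix $M>0$, put $f_M:=\min(f,M)$, and define
\[
F_i:=\sum_{j=1}^nW_{ij}\,f_M(X_i,X_j)\in[0,M],\qquad S_n:=\frac1n\sum_{i=1}^nF_i .
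\]
By \eqref{eq:tail} with $\nu=\mu_n$, every sample satisfies
\begin{equation}\label{eq:trunc}
0\le h^{-2}\Att_n[T]-S_n\le Ce^{-bM}.
\end{equation}

\emph{Fluctuations of $S_n$.} Delete the point $X_k$, and for $i\ne k$ let $F_i'\in[0,M]$ be the weighted average $F_i$ recomputed without it. Then
\[
F_i=(1-W_{ik})F_i'+W_{ik}\,f_M(X_i,X_k),
\]
so $|F_i-F_i'|\le MW_{ik}$. By Lemma~\ref{lem:column}, $nS_n$ is within $(K+1)M$ of $\sum_{i\ne k}F_i'$, which does not depend on $X_k$. Thus \eqref{eq:mcd} applies to $S_n$ with $c=2(K+1)M$, and $S_n-\E S_n\to0$ almost surely.

\emph{The mean of $S_n$.} By symmetry, $\E S_n=\E F_1$. Given $X_1=x$ we have $F_1=U/V$, where
\[
U:=\frac1{nh^d}\sum_{j=1}^nw(x,X_j)f_M(x,X_j),\qquad V:=\frac1{nh^d}\sum_{j=1}^nw(x,X_j).
\]
The summands with $j\ge2$ are independent. Their means are $h^d\bar U$ and $h^d\bar V$ respectively, where
\[
\bar U:=\int_{\R^d} e^{-|z|^2/2\sigma^2(x)}f_M(x,x+hz)\,\rho(x+hz)\,dz,\qquad
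\bar V:=\int_{\R^d} e^{-|z|^2/2\sigma^2(x)}\rho(x+hz)\,dz
\]
are both at most $C$. Since $w\le1$ and $wf^2\le C$, the square of each summand is at most $Cw(x,X_j)$, so its variance is at most $Ch^d$. The summands with $j=1$ equal $0$ and $1$. Hence
\begin{equation}\label{eq:var}
\E\big[(U-\bar U)^2+(V-\bar V)^2\,\big|\,X_1=x\big]\le\frac C{nh^d}\to0.
\end{equation}

Almost every $x\in\Omega$ is both a point of differentiability of $T$ and a Lebesgue point of $\rho$. At such a point $f(x,x+hz)\to|DT(x)z|^2$ for each $z$, and $\rho(x+h\,\cdot)\to\rho(x)$ in $L^1_{\rm loc}(\R^d)$. As $f_M$ and $\rho$ are bounded and the Gaussian weight is integrable, it follows that
\[
\bar V\to(2\pi)^{d/2}\sigma^d(x)\rho(x)>0,\qquad
\frac{\bar U}{\bar V}\to g_M(x):=\E\min\big(\sigma^2(x)|DT(x)G|^2,M\big),
\]
where $G$ is a standard Gaussian vector in $\R^d$. By \eqref{eq:var}, $F_1\to g_M(x)$ in probability given $X_1=x$. Since $0\le F_1\le M$, bounded convergence gives $\E S_n\to\int g_M\,d\mu$.

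\emph{Conclusion.} Almost surely, $S_n\to\int g_M\,d\mu$ for every $M\in\mathbb N$. By \eqref{eq:trunc}, on this event
\[
\limsup_{n\to\infty}\Big|\frac{\Att_n[T]}{h_n^2}-\int g_M\,d\mu\Big|\le Ce^{-bM}\qquad\text{for all }M\in\mathbb N.
\]
As $M\to\infty$, $g_M$ increases to $\sigma^2\,\E|DT\,G|^2=\sigma^2|DT|^2$. Monotone convergence completes the proof.
\end{proof}

\section{Appendix}
The two complements below are not used in the proofs above. In both, $\Omega$ is the closure of a bounded $C^2$ domain. Then $|\Omega\cap B(x,h)|\ge h^d/C$ for $x\in\Omega$ and $h\le1$, and so $\bar V\ge1/C$.

\subsection*{Derivation of Rates}
For a rate we assume that $\rho$ is Lipschitz on $\Omega$, as is implicit in the $O(h_n)$ expansions of \cite[Section 4.3]{MP}.

\begin{prop}[Rates]
Let $\rho$ be Lipschitz on $\Omega$ and $T\in C^2(\Omega;\R^m)$. For $h=h_n\le1/2$ and $t>0$,
\[
\Prob\bigg(\Big|\frac{\Att_n[T]}{h^2}-\int\sigma^2|DT|^2d\mu\Big|>t+Ch+\frac C{\sqrt{nh^d}}\bigg)\le2\exp\Big(-\frac{nt^2}{C\log^2(1/h)}\Big).
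\]
\end{prop}

\begin{proof}
Extend $T$ to a compactly supported $C^2$ map. If $nh^d<1$, the claim follows from \eqref{eq:small}. Otherwise take $M=b^{-1}\log(1/h)$ in Section~\ref{sec:cons}. The error in \eqref{eq:trunc} is at most $Ch$, and the inequality $s_+\le e^{bs}/b$ also gives
\[
0\le\sigma^2|DT|^2-g_M\le b^{-1}e^{-bM}\,\E e^{|G|^2/4}\le Ch.
\]
Inequality \eqref{eq:mcd} with $c=2(K+1)M$ gives the stated tail for $S_n-\E S_n$. It remains to bound $\E|F_1-g_M(X_1)|$, for which we use $\bar V\ge1/C$ and
\[
\bar V\,(F_1-g_M)=(U-\bar U)+F_1(\bar V-V)+(\bar U-\bar Vg_M).
\]
Jensen's inequality and Lemma~\ref{lem:column} give $\E F_1^2\le\E\,\frac1n\sum_{i,j}W_{ij}f(X_i,X_j)^2\le C$. By \eqref{eq:var} and Cauchy--Schwarz, the first two terms have $L^1$ norm at most $C(nh^d)^{-1/2}$.

At $X_1=x$, the third term is
\[
\int e^{-|z|^2/2\sigma^2(x)}\big(f_M(x,x+hz)-g_M(x)\big)\rho(x+hz)\,dz .
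\]
This vanishes if we replace $f(x,x+hz)$ by $|DT(x)z|^2$ and then $\rho(x+hz)$ by $\rho(x)$. Each replacement costs at most $Ch$ in $L^1(\mu)$, because
\[
\big|f(x,x+hz)-|DT(x)z|^2\big|\le Ch(|z|^3+|z|^4),\qquad
\int_\Omega|\rho(x+hz)-\rho(x)|\,dx\le Ch|z|.
\]
The first bound is Taylor's theorem. For the second, use the Lipschitz bound when $x+hz\in\Omega$. The remaining $x\in\Omega$ lie within $h|z|$ of $\partial\Omega$, and so fill a volume of at most $Ch|z|$.
\end{proof}

Take $t=\varepsilon/2$ and note that $h^d\log^2(1/h)$ is bounded. After enlarging $C$, we find that the error exceeds $\varepsilon+Ch$ with probability at most $2\exp(-nh^d\varepsilon^2/C)$. Indeed, this bound is trivial unless $nh^d\varepsilon^2\ge C\log2$, in which case the term of order $(nh^d)^{-1/2}$ is below $\varepsilon/2$. This implies the estimate of \cite[Proposition 4.5]{MP}, with $h$ in place of $h^\alpha$, $\alpha<1$, and without the prefactor $n$.

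\subsection*{Removal of the Diagonal Terms}
Omitting the terms $i=j$, as in \cite{vdMH}, lowers $e^{\Rep_n[T]}$ by $1/n$ and multiplies the $i$th quotient in $\Att_n[T]$ by $1+1/Z_i$, where $Z_i=\sum_{j\ne i}w(X_i,X_j)$. Since $e^{-s}\le1-s/2$ on $[0,1]$ and $\bar V\ge1/C$, for each $r>0$ we have
\[
\Prob\big(\min_iZ_i\le r\big)\le ne^r\,\E e^{-Z_1}\le ne^re^{-(n-1)h_n^d/C}.
\]
Under the hypothesis $nh_n^d/\log n\to\infty$ of \cite{MP} this is summable, so $\min_iZ_i\to\infty$ almost surely. Theorem~\ref{thm:main} then holds for this convention as well.

\end{document}
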